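\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\tG}{\widetilde{G}}

\title{The number of qubits needed to preserve strong isomorphism\\ in maximally entangled two-player quantum games}
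\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this work is to find out what it costs to make a quantum game independent of the numbering of the classical strategies. We consider schemes for $m_1\times m_2$ bimatrix games in which the players share a maximally entangled state of any finite dimension, may use all local special unitary operators, and receive payoffs according to an arbitrary fixed measurement. The scheme has to contain the classical game and to turn strongly isomorphic games into strongly isomorphic quantum games. We prove that the least number of qubits per player is $(\frac12+o(1))(m_1+m_2)$ as $m_1+m_2\to\infty$. For $m\times m$ games this means about $m$ qubits, whereas $\log_2m$ suffice without the isomorphism requirement. The bound is attained by a scheme whose classical strategies are anticommuting operators.
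\end{abstract}

\section{Introduction}
Since the papers of Meyer \cite{meyer} and of Eisert, Wilkens and Lewenstein (EWL) \cite{ewl}, several conditions have been proposed that a quantization of a game should meet. The basic one says that the classical pure strategies can be found among the quantum ones. Bleiler \cite{bleiler} calls such a quantization \emph{proper}. Benjamin and Hayden \cite{benjamin} argued against confining the players to a subset of the unitary operators. Fr\k{a}ckiewicz \cite{frackiewicz} added a game-theoretical criterion: strongly isomorphic classical games should have strongly isomorphic quantum counterparts. He showed that, for games with two strategies per player, the maximally entangled EWL scheme with strategy set $\SU(2)$ meets the criterion and its two-parameter version does not. The criterion was then applied to the Marinatto-Weber scheme \cite{mw}, and it was used in \cite{three} and \cite{four} to select finite sets of unitary strategies for $2\times2$ games.

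A separate line of work extends the EWL scheme to games with $m$ strategies by giving each player an $m$-level system \cite{avishai}, \cite{bolonek}, \cite{kosinski}. In particular, \cite{kosinski} describes proper, maximally entangled schemes of this kind. They use $\log_2m$ qubits per player, which is just enough to record a strategy. One would like to know whether the EWL scheme has an extension to all bimatrix games that keeps both maximal entanglement and the isomorphism property, and how large the players' systems then have to be.

In this paper we answer both questions for two players who may use the whole special unitary group. We allow any finite dimension and any final measurement that does not depend on the payoffs. An extension exists, and it uses $\lceil (m_1+m_2)/2\rceil$ qubits per player for $m_1\times m_2$ games. Our main result, Theorem~\ref{main}, says that this number is asymptotically optimal. Thus the criterion of \cite{frackiewicz}, which costs nothing for $2\times2$ games, forces an exponential increase in the number of qubits for large games. We use the criterion in its original form. The isomorphisms between quantum games are arbitrary bijections and may depend on the payoffs.

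Some of our tools are known from other contexts. Anticommuting operators acting on a maximally entangled state appear in Tsirelson's work on Bell correlations \cite{tsirelson}. There, and in \cite{slofstra}, exponential bounds on the dimension follow from algebraic relations forced by optimal play. Our bound comes from symmetry and assumes no such relations. Anticommuting operators also give families of subspaces with full permutation symmetry \cite{fickus}, and maximally entangled bases permuted by a group are studied in \cite{verdon}. Our Lemma~\ref{orbit} belongs to the theory of linear maps preserving an orbit \cite{schwarz}, and the proof of Lemma~\ref{inner} follows the method of Feit and Tits \cite{feit}. The lower bound depends on the classification of finite simple groups through a theorem of Collins \cite{collins}.

\section{Preliminaries}
This section fixes the notions from game theory and lists the facts from group theory that we use. All logarithms are to base 2.

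\subsection{Strong isomorphism}
A two-person game $\Gamma=(S_1,S_2,u_1,u_2)$ consists of strategy sets $S_1,S_2$ and payoff functions $u_1,u_2$ from $S=S_1\times S_2$ to $\mathbb{R}$. It is an $m_1\times m_2$ game if $S_i=\{1,\dots,m_i\}$. We always assume $m_1,m_2\geq2$. The next definition comes from \cite{garcia}.

\begin{definition}
A \emph{strong isomorphism} from $\Gamma$ to $\Gamma'=(S_1',S_2',u_1',u_2')$ consists of a permutation $\eta$ of $\{1,2\}$ and bijections $\varphi_i\colon S_i\to S'_{\eta(i)}$ such that $u_i(s)=u'_{\eta(i)}(s')$ for all $i$ and $s\in S$, where $s'_{\eta(j)}=\varphi_j(s_j)$ for $j=1,2$.
\end{definition}

\subsection{Maximally entangled schemes}
For a $d\times d$ matrix $W$ put $|W\rangle=d^{-1/2}\sum_{a,b}W_{ab}|a\rangle|b\rangle$. Then
\[
\langle W|W'\rangle=\tfrac1d\tr(W^\dag W'),\qquad (A\otimes B)|W\rangle=|AWB^T\rangle .
\]
In suitable local bases every maximally entangled state of $\mathbb{C}^d\otimes\mathbb{C}^d$ equals $|\one\rangle$. We say that player 2 plays $V$ when she applies $V^T$. The strategies $U$ and $V$ then turn $|\one\rangle$ into $|UV\rangle$.

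\begin{definition}
A \emph{maximally entangled scheme} of dimension $d$ for $m_1\times m_2$ games is a family $(E_s)_{s\in S}$ of positive semidefinite operators on $\mathbb{C}^d\otimes\mathbb{C}^d$ with sum $\one$. It assigns to a game $\Gamma$ the quantum game $\Gamma_Q$ in which both strategy sets are $\SU(d)$ and the payoff of player $i$ at $(U,V)$ is $F_i(UV)$, where
\begin{equation}\label{payoff}
F_i(W)=\sum_{s\in S}u_i(s)p_s(W),\qquad p_s(W)=\langle W|E_s|W\rangle .
\end{equation}
The scheme is \emph{proper} if there are $U_k,V_l\in\SU(d)$ with $p_{kl}(U_kV_l)=1$ for all $(k,l)\in S$. It \emph{preserves strong isomorphism} if $\Gamma_Q$ and $\Gamma'_Q$ are strongly isomorphic whenever the $m_1\times m_2$ games $\Gamma$ and $\Gamma'$ are. We call $\log d$ the number of qubits per player.
\end{definition}

If $p_s(W)=1$ and $p_{s'}(W')=1$ with $s\neq s'$, then $E_s|W\rangle=|W\rangle$ and $E_s|W'\rangle=0$. Hence the subspaces
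\begin{equation}\label{Pi}
\Pi_s=\operatorname{span}\{|W\rangle\colon W\in\SU(d),\ p_s(W)=1\}
\end{equation}
are mutually orthogonal. In a proper scheme they are all nonzero, so $d^2\geq m_1m_2$.

\begin{example}\label{weyl}
The EWL scheme has the initial state $J|00\rangle$ and measures in the basis $J|kl\rangle$, where $J=(\one\otimes\one+\ii\sigma_x\otimes\sigma_x)/\sqrt2$. It is a proper maximally entangled scheme with $d=2$, and it preserves strong isomorphism \cite{frackiewicz}. For $m_1=m_2=d$, let $U_k$ and $V_l$ be the powers of the clock and shift matrices, rescaled to have determinant 1. The vectors $|U_kV_l\rangle$ form an orthonormal basis, and measuring in it gives a proper scheme with $\log m_1$ qubits per player.
\end{example}

\subsection{Facts from group theory}
We write $\Sym(X)$ and $\Alt(X)$ for the symmetric and alternating groups of a set $X$.
\begin{itemize}
\item[(F1)] A compact Lie group has a finite subgroup that meets every connected component \cite{lee}.
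\item[(F2)] Let $n=|X|$ be large and let $H\leq\Alt(X)$ have index less than $2^n/n^2$. Then there is an $H$-invariant set $Y\subseteq X$ with $|Y|>n/2$ and $\Alt(Y)\leq H$ \cite[Theorem 5.2A]{dixon}.
\item[(F3)] For $k\geq71$ and $p$ prime, every subgroup of $\GL(k,p)$ has a normal subgroup of index at most $k^4(k+2)!$ whose composition factors are cyclic or of Lie type in characteristic $p$ \cite{collins}.
\item[(F4)] The irreducible representation of $\Sym(n)$ labelled by a partition $\lambda$ has dimension $f_\lambda$, the number of standard tableaux of shape $\lambda$. It contains a nonzero vector fixed by $\Sym(\lambda_1)$ \cite{james}. If no row or column of $\lambda$ is longer than $n/2$, then $f_\lambda\geq2^{n-o(n)}$ \cite{giambruno}.
\item[(F5)] Each irreducible spin representation of a double cover of $\Sym(n)$ is labelled by a partition $\lambda$ of $n$ into distinct parts. If there are $\ell$ parts, its dimension is $2^{\lfloor(n-\ell)/2\rfloor}g_\lambda$, where $g_\lambda$ counts the standard shifted tableaux of shape $\lambda$. Its restriction to the cover of $\Sym(\lambda_1)$ contains a basic spin representation. In the latter, an element $T$ of order 3 lying over a 3-cycle satisfies $\one+T+T^2=0$ \cite{hoffman}.
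\end{itemize}

\begin{lemma}\label{alt}
Let $M$ be an irreducible representation of the double cover of $\Alt(n)$. Put $\tau=0$ if $M$ factors through $\Alt(n)$, and $\tau=1$ otherwise. Then either $\log\dim M\geq n-o(n)$, or there is a set $\Omega$ of $n-t>n/2$ points such that
\[
\log\dim M\geq 2t+\tau n/2-o(n)
\]
and the cover of $\Alt(\Omega)$ has an invariant subspace $M'\neq0$ of the following kind. If $\tau=0$, then $M'$ is a fixed line. If $\tau=1$, then $\one+T+T^2=0$ on $M'$ for every $T$ of order 3 over a 3-cycle of $\Omega$.
\end{lemma}
\begin{proof}
The representation $M$ is the restriction of one of the representations in (F4) or (F5), or one of two equal halves of that restriction. The halves are interchanged by an odd permutation of the first $\lambda_1$ points. So in either case $M'$ exists with $|\Omega|=\lambda_1$. For $\tau=0$ we may replace $\lambda$ by its conjugate and assume that no column is longer than $\lambda_1$. For $\tau=1$ we have $\ell\leq\sqrt{2n}$.

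Let $t=n-\lambda_1<n/2$. Interleave the cells of the first row with the remaining cells, taken row by row, so that the first row always stays strictly ahead. Each interleaving gives a standard tableau, ordinary or shifted. By the ballot theorem there are $\frac{n-2t}{n}\binom nt\geq4^t/n^2$ of them, which gives the second alternative.

Let $\lambda_1\leq n/2$. For $\tau=0$ the first alternative follows from (F4). For $\tau=1$ the shifted diagram has at most $\lambda_1+\ell$ antidiagonals. They can be filled one after another, each in any order. Since $r!\geq2^{r-1}$, we get $g_\lambda\geq2^{n-\lambda_1-\ell}$, and (F5) gives the first alternative.
\end{proof}

\section{Strong isomorphism in maximally entangled quantum games}
From now on $m=m_1+m_2$. We first construct a scheme with the required properties and then show that it cannot be made substantially smaller.

\subsection{A scheme for all bimatrix games}
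The idea can be seen on $3\times3$ games.

\begin{example}
Give each player three qubits. Let
\[
\gamma_1=\sigma_x\otimes\one\otimes\one,\qquad \gamma_2=\sigma_z\otimes\sigma_x\otimes\one,\qquad \gamma_3=\sigma_z\otimes\sigma_z\otimes\sigma_x
\]
represent the rows. Let $\gamma_4,\gamma_5,\gamma_6$, obtained by writing $\sigma_y$ in place of $\sigma_x$, represent the columns. The six operators anticommute, so the nine states $|\gamma_k\gamma_{3+l}\rangle$ are orthonormal. Conjugation by the unitary operator $(\gamma_1-\gamma_2)/\sqrt2$ interchanges $\gamma_1\gamma_{3+l}$ with $\gamma_2\gamma_{3+l}$ and fixes $\gamma_3\gamma_{3+l}$. Applied to the strategies of both players, it has the same effect as swapping the first two rows of the bimatrix.
\end{example}

\begin{proposition}\label{upper}
For all $m_1,m_2\geq2$ there is a proper maximally entangled scheme with $\lceil m/2\rceil$ qubits per player that preserves strong isomorphism.
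\end{proposition}
\begin{proof}
Let $q=\lceil m/2\rceil$ and $d=2^q$. Let $\gamma_1,\dots,\gamma_{2q}$ be the Jordan-Wigner operators \cite{jordan}, which are anticommuting Hermitian involutions on $\mathbb{C}^d$. The vectors $|e_{kl}\rangle=|\gamma_k\gamma_{m_1+l}\rangle$, $(k,l)\in S$, are orthonormal. Put
\[
E_{kl}=|e_{kl}\rangle\langle e_{kl}|+\frac1{m_1m_2}\Bigl(\one-\sum_{s\in S}|e_s\rangle\langle e_s|\Bigr).
\]
For probability vectors $x$ and $y$, the operators $U=\sum_k\sqrt{x_k}\,\gamma_k$ and $V=\sum_l\sqrt{y_l}\,\gamma_{m_1+l}$ are traceless Hermitian involutions. They lie in $\SU(d)$ because $4$ divides $d$, and $p_{kl}(UV)=x_ky_l$. So the scheme is proper, and it even contains the classical mixed strategies.

The Clifford algebra on $2q$ generators has only one irreducible representation. Hence for every permutation $\pi$ of the indices there is a unitary $T$ with $T\gamma_jT^\dag=\gamma_{\pi(j)}$. A permutation of rows and columns defines such a $\pi$, and the map $(U,V)\mapsto(TUT^\dag,TVT^\dag)$ permutes the outcome probabilities accordingly. To exchange the players, take $\pi(k)=m_2+k$ and $\pi(m_1+l)=l$, and put $(U',V')=(TV^\dag T^\dag,TU^\dag T^\dag)$. Then
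\[
|\langle\gamma_l\gamma_{m_2+k}|U'V'\rangle|=|\langle\gamma_k\gamma_{m_1+l}|UV\rangle| .
\]
So the outcome $(l,k)$ of the scheme for $m_2\times m_1$ games has probability $p_{kl}(UV)$ at $(U',V')$. Every strong isomorphism of bimatrix games is composed of these two kinds of maps.
\end{proof}

To state the lower bound, let $\Gamma^*$ be an $m_1\times m_2$ game whose entries are the pairs
\begin{equation}\label{parabola}
(j,j^2),\qquad j=1,\dots,m_1m_2,
\end{equation}
placed in any order.

\begin{theorem}\label{main}
The least number of qubits per player in a proper maximally entangled scheme for $m_1\times m_2$ games that preserves strong isomorphism is
\[
\Bigl(\frac12+o(1)\Bigr)(m_1+m_2)\qquad\text{as }m_1+m_2\to\infty .
\]
The lower bound holds for every proper maximally entangled scheme in which all games obtained from $\Gamma^*$ by permuting rows and columns have strongly isomorphic quantum counterparts.
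\end{theorem}

The rest of the section proves the lower bound. In Section~\ref{secrigid} we show that abstract isomorphisms of quantum games come from unitary or antiunitary operators. These operators give two representations of some extension of the group of even relabellings. Section~\ref{secrep} describes the small representations of such extensions. In Section~\ref{seclower} we show that two small representations cannot keep the classical outcomes orthogonal.

\subsection{Isomorphisms of quantum games}\label{secrigid}
Let $\hh$ be the Euclidean space of traceless Hermitian $d\times d$ matrices, and let $\Ad_WY=WYW^\dag$. For a nonzero subspace $L\subseteq\hh$ put
\[
x_U=\Ad_U^{-1}|_L\in\Hom(L,\hh),\qquad \mathcal{O}_L=\{x_U\colon U\in\SU(d)\}.
\]
The operators $\Ad_U$ span $\End(\hh)$ and have mean zero, so $\mathcal{O}_L$ affinely spans $\Hom(L,\hh)$. The linear maps that take $\mathcal{O}_L$ onto itself therefore form a compact Lie group. Let $\mathfrak{k}_L$ be its Lie algebra. The maps $x\mapsto\Ad_Tx$ give a subalgebra $\mathfrak{g}_L\cong\mathfrak{su}(d)$. Let $\mathfrak{d}_L$ consist of those elements of $\mathfrak{k}_L$ that have the form $x\mapsto x\delta$ with $\delta\in\End(L)$. It commutes with $\mathfrak{g}_L$.

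\begin{lemma}\label{orbit}
If $d\geq5$, then $\mathfrak{k}_L=\mathfrak{g}_L\oplus\mathfrak{d}_L$.
\end{lemma}
\begin{proof}
Let $\xi\in\mathfrak{k}_L$, $x\in\mathcal{O}_L$ and $Y\in L$. Since $\xi x$ is tangent to $\mathcal{O}_L$, the matrix $(\xi x)(Y)$ is a commutator with $x(Y)$. Hence
\begin{equation}\label{tangent}
\langle v|(\xi x)(Y)|v\rangle=0\quad\text{for every eigenvector $v$ of $x(Y)$.}
\end{equation}
By linearity this also holds for $\xi$ in the complexification of $\mathfrak{k}_L$.

The algebra $\mathfrak{k}_L$ is an $\SU(d)$-submodule of $\End(L)\otimes\End(\hh)$, where $\delta\otimes R$ stands for $x\mapsto Rx\delta$ and the group acts on the second factor. The complexification $\mathfrak{sl}_d\otimes\mathfrak{sl}_d$ of $\End(\hh)$ is the sum of one trivial module, two adjoint modules, and four modules with highest weights
\[
(2,0,\dots,0,-2),\quad(2,0,\dots,0,-1,-1),\quad(1,1,0,\dots,0,-2),\quad(1,1,0,\dots,0,-1,-1).
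\]

Suppose that one of the last four occurs in the complexification of $\mathfrak{k}_L$. Then (\ref{tangent}) holds for some $\xi=\delta\otimes R\neq0$, where $R$ is the highest weight vector. Its weight forces the range of $R$ to lie in the space $\mathcal{C}$ of matrices supported on rows $1,2$ and columns $d-1,d$. Choose $Y\in L$ with $\delta Y\neq0$ and an orthonormal eigenbasis $(v_j)$ of $Y$. Consider two conditions on $U$:
\begin{itemize}
\item[(i)] $R(U^\dag(\delta Y)U)\neq0$;
\item[(ii)] no nonzero element of $\mathcal{C}$ has zero diagonal in the basis $(U^\dag v_j)$.
\end{itemize}
Condition (i) holds for some $U$ because the conjugates of $\delta Y$ span $\mathfrak{sl}_d$. Condition (ii) holds when the basis contains, up to phases, the five vectors with entries $(1,\zeta,\zeta^3,\zeta^2,\zeta^4)/\sqrt5$ in positions $1,2,3,d-1,d$, where $\zeta^5=1$. Indeed, the four entries of a matrix in $\mathcal{C}$ then appear on its diagonal as the coefficients of $\zeta,\zeta^2,\zeta^3,\zeta^4$. By real analyticity each condition holds on a dense open subset of $\SU(d)$. So some $U$ satisfies both, and this contradicts (\ref{tangent}).

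An adjoint submodule of $\mathfrak{k}_L$ consists of maps $\xi_Z$, $Z\in\hh$, of the form
\[
(\xi_Zx)(Y)=\ii[Z,x(\delta Y)]+Z\circ x(\delta'Y),\qquad Z\circ X=ZX+XZ-\tfrac2d\tr(ZX)\one,
\]
with fixed $\delta,\delta'\in\End(L)$. Apply (\ref{tangent}) to $x=x_{\one}$, and let $P$ project onto an eigenvector of $Y$. As $Z$ is arbitrary, the matrix
\[
\ii[\delta Y,P]+P(\delta'Y)+(\delta'Y)P-\tfrac2d\,\delta'Y
\]
is scalar. Hence $(\one-P)(\delta'Y)(\one-P)$ is a multiple of $\one-P$. Letting $P$ run over an eigenbasis of $Y$, we see that $\delta'Y$ is scalar. It is also traceless, so $\delta'=0$.

Taking brackets, we find that $\mathfrak{k}_L$ contains $x\mapsto\ad(\ii Z)\,x\,r(\delta)$ for every real polynomial $r$. Elements of $\mathfrak{k}_L$ are semisimple with imaginary eigenvalues, so $\delta$ is diagonalizable over $\mathbb{R}$. Suppose that $Y$ and $Y'$ are eigenvectors of $\delta$ with different eigenvalues. Then $\mathcal{O}_L$ is preserved by maps that conjugate $x(Y)$ by an arbitrary $T\in\SU(d)$ and leave $x(Y')$ fixed. This is impossible, since $\tr(x(Y)x(Y'))$ is constant on $\mathcal{O}_L$ and $\tr(TYT^\dag Y')$ is not constant in $T$. Thus $\delta$ is scalar and the submodule is $\mathfrak{g}_L$. The trivial submodules make up $\mathfrak{d}_L$.
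\end{proof}

\begin{proposition}\label{rigid}
Let $d\geq5$, and let $F=(F_1,F_2)$ and $F'=(F_1',F_2')$ be pairs of functions of the form (\ref{payoff}). Assume that the image of $F$ is not contained in a line, and that $F'(\varphi(U)\chi(V))=F(UV)$ for some bijections $\varphi,\chi$ of $\SU(d)$ and all $U,V$. Then $F'\circ\beta=F$ for a map $\beta(W)=AWB$ or $\beta(W)=A\overline{W}B$ with $A,B\in\SU(d)$.
\end{proposition}
\begin{proof}
We have $\langle W|Y\otimes Z|W\rangle=\frac1d\tr(YWZ^TW^\dag)$, which is constant if $Y$ or $Z$ is scalar. Hence $F_i(W)=a_i+\tr(\Ad_W^{-1}K_i)$ for some $a_i\in\mathbb{R}$ and $K_i\in\End(\hh)$. By assumption $K_1$ and $K_2$ are linearly independent. Let $L$ be the sum of their ranges. Then
\begin{equation}\label{ell}
F_i(UV)=a_i+\ell_{i,V}(x_U),\qquad \ell_{i,V}(x)=\tr(xK_i\Ad_V^{-1}).
\end{equation}
We use primes for the corresponding objects of $F'$.

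The functionals $\ell_{i,V}$ span the dual of $\Hom(L,\hh)$. So the constants and the functions $U\mapsto F_i(UV)$ span exactly the affine functions of $x_U$, and the same holds for $F'$. Since $\varphi$ and $\chi$ are bijections, there is an affine isomorphism $\Phi$ with $\Phi(x_U)=x'_{\varphi(U)}$. It maps the centroid of the convex hull of $\mathcal{O}_L$ to that of $\mathcal{O}_{L'}$. Both centroids are fixed by $\SU(d)$ and are therefore zero. Thus $\Phi$ is linear, $\ell'_{i,\chi(V)}\circ\Phi=\ell_{i,V}$, and $\Phi^{-1}\mathfrak{k}_{L'}\Phi=\mathfrak{k}_L$. By Lemma~\ref{orbit}, the simple ideal $\Phi^{-1}\mathfrak{g}_{L'}\Phi$ either equals $\mathfrak{g}_L$ or lies in $\mathfrak{d}_L$.

Suppose that it lies in $\mathfrak{d}_L$. The pairs $(\ell'_{1,V},\ell'_{2,V})$ form a single orbit of the group generated by $\mathfrak{g}_{L'}$. So for each $V$ there is $\delta_V\in\End(L)$ with $\ell_{i,V}(x)=\ell_{i,\one}(x\delta_V)$, that is,
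\[
K_i\Ad_V^{-1}=\delta_VK_i,\qquad i=1,2.
\]
The kernel of $(X_1,X_2)\mapsto K_1X_1+K_2X_2$ is then an $\SU(d)$-submodule of $\hh\oplus\hh$, and it is nonzero for dimensional reasons. It therefore contains $\{(b_1X,b_2X)\colon X\in\hh\}$ for some real $(b_1,b_2)\neq(0,0)$. This contradicts the independence of $K_1$ and $K_2$.

Hence $\Phi^{-1}\mathfrak{g}_{L'}\Phi=\mathfrak{g}_L$, and $\Phi(\Ad_Tx)=\Ad_{\alpha(T)}\Phi(x)$ for an automorphism $\alpha$ of the Lie group $\SU(d)$. It follows that $x'_{\varphi(U)}=x'_{\varphi(\one)\alpha(U)}$, and (\ref{ell}) gives
\[
F(U)=F'(\varphi(U)\chi(\one))=F'(\varphi(\one)\alpha(U)\chi(\one)).
\]
Finally, $\alpha(U)=CUC^\dag$ or $\alpha(U)=C\overline{U}C^\dag$ for some $C\in\SU(d)$.
\end{proof}

\subsection{Representations of small dimension}\label{secrep}
The maps $\beta$ given by Proposition~\ref{rigid} are not unique, so they need not compose in the same way as the relabellings. For this reason we have to work with group extensions.

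Fix $0<\varepsilon<\frac12$ and let $\mathcal{I}=\{i\colon m_i\geq\varepsilon m\}$. In what follows $m$ is large. The terms $o(\cdot)$ refer to $m\to\infty$ with $\varepsilon$ fixed, and they are uniform in all other data. Let $\tG$ be a finite group with a nilpotent normal subgroup $N$ such that
\begin{equation}\label{extension}
\tG/N=G=\prod_{i\in\mathcal{I}}\Alt(S_i).
\end{equation}
We regard $S_1$ and $S_2$ as disjoint. For $i\in\mathcal{I}$ and $\Omega\subseteq S_i$ with $|\Omega|\geq5$, let $\tG_\Omega$ be the preimage of $\Alt(\Omega)$, and let $P_\Omega$ be the last term of its derived series. The group $P_\Omega$ is perfect and maps onto $\Alt(\Omega)$. It increases with $\Omega$, and $gP_\Omega g^{-1}=P_{g\Omega}$. We will often use the fact that a perfect group has no nontrivial solvable quotient.

\begin{lemma}\label{inner}
Let a finite group $\Lambda$ map onto a product of one or two groups $\Alt(n_i)$, where $\varepsilon m/2\leq n_i\leq m$, with nilpotent kernel $K$. Let $P_i$ be the last term of the derived series of the preimage of the $i$th factor. Let $V$ be a projective representation of $\Lambda$ that is irreducible on $K$. Put $\nu_i=0$ if $P_i$ acts on $V$ by scalars, and $\nu_i=1$ otherwise. Then
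\[
\log\dim V\geq\tfrac12\sum_i\nu_in_i-o(m).
\]
\end{lemma}
\begin{proof}
After passing to a finite central extension we may assume that $V$ is linear. We claim that there are homomorphisms $\rho_j\colon\Lambda_j\to\GL(k_j,p_j)$ with the following properties. Each $\Lambda_j$ is a subgroup with $\Lambda_jK=\Lambda$, and $\sum_jk_j\leq2\log\dim V$. Moreover, if $\nu_i=1$, then some $\rho_j$ is nontrivial on the group $P_i$ formed in $\Lambda_j$. We argue by induction on $\dim V$.

Suppose that $V$ is imprimitive. Write $V=V_1\oplus\dots\oplus V_r$, $r>1$, with $\Lambda$ permuting the summands primitively. The nilpotent normal subgroup $K$ is transitive on them, so the action is affine and $r=p^k$. Let $\rho\colon\Lambda\to\GL(k,p)$ be its linear part. The stabilizer $\Lambda'$ of $V_1$ satisfies $\Lambda'K=\Lambda$, and $K\cap\Lambda'$ is irreducible on $V_1$. Take $\rho$ together with the homomorphisms that the induction gives for $V_1$. If $\rho(P_i)=1$, then $P_i$ fixes every summand, so it is also the group $P_i$ of $\Lambda'$. If it is moreover trivial on $V_1$, then it is trivial on $V$, being normal in $\Lambda$. This proves the claim in the imprimitive case.

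Suppose that $V$ is primitive. Let $\overline{K}$ be the image of $K$, and let $Z$ be its centre. Abelian normal subgroups of the image of $\Lambda$ are scalar. So $\overline{K}$ has class at most 2, since otherwise the penultimate nontrivial term of its lower central series would be abelian and noncentral. The character of $\overline{K}$ therefore vanishes off $Z$, and $\overline{K}/Z$ is abelian of order $(\dim V)^2$. Let the $\rho_j$ be the actions of $\Lambda$ on the $\Lambda$-composition factors of $\overline{K}/Z$. If $P_i$ is trivial on all of them, it is trivial on $\overline{K}/Z$. Commutators then define a homomorphism $P_i\to\Hom(\overline{K},Z)$, which must be trivial. By Schur's lemma $\nu_i=0$. This proves the claim.

If $\rho_j$ is nontrivial on the groups $P_i$ with $i$ in a nonempty set $\mathcal{J}$, and only on these, then the nonabelian composition factors of its image are the $\Alt(n_i)$ with $i\in\mathcal{J}$. They are not of Lie type. Putting $n=\sum_{i\in\mathcal{J}}n_i$, we get from (F3)
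\[
(k_j+77)!\geq\prod_{i\in\mathcal{J}}\frac{n_i!}2\geq\frac{n!}{2^{n+2}} .
\]
Stirling's formula gives $k_j\geq n-o(m)$. At most two values of $j$ are needed to cover all $i$ with $\nu_i=1$, and the lemma follows.
\end{proof}

\begin{lemma}\label{restrict}
Let $I\subseteq S_i$, $i\in\mathcal{I}$, have five elements, and let $V$ be a representation of $\tG_I$ that is irreducible on $N$. Then every irreducible $P_I$-constituent of $V$ is irreducible on $N_I=N\cap P_I$.
\end{lemma}
\begin{proof}
It suffices to show that $P_I$ centralizes $\mathcal{A}=\End_{N_I}(V)$. The groups $N$ and $P_I$ act on $\mathcal{A}$ by conjugation. The actions commute, because $[N,P_I]\subseteq N_I$, and $N$ fixes only the scalars. In particular $N$ is transitive on the simple summands of $\mathcal{A}$. The centralizer of a transitive permutation group is isomorphic to a section of that group, so here it is nilpotent. Hence $P_I$ preserves each summand.

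On a given summand, $g\in P_I$ acts as conjugation by some $u_g$. The stabilizer of the summand in $N$ multiplies $u_g$ by a linear character, and this character depends multiplicatively on $g$. As $P_I$ is perfect, the character is trivial. The stabilizer fixes only the scalars of the summand, so $u_g$ is scalar.
\end{proof}

For a five-element set $I$ we distinguish four overlapping types of irreducible representations $\sigma$ of $P_I$:
\begin{itemize}
\item[(a)] $\sigma$ is trivial;
\item[(b)] $\sigma$ is irreducible on $N_I$;
\item[(c)] $\one+\sigma(T)+\sigma(T)^2=0$ for every $T\in P_I$ of 3-power order lying over a 3-cycle;
\item[(d)] $\sigma$ is arbitrary.
\end{itemize}
Let $R$ be a unitary representation of $\tG$, and fix a type. For $\Omega\subseteq S_i$, let $R_\Omega$ consist of the vectors that lie in the sum of the $P_I$-constituents of this type for every five-element set $I\subseteq\Omega$. Then $gR_\Omega=R_{g\Omega}$ for $g\in\tG$.

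\begin{proposition}\label{structure}
Let $R$ be an irreducible representation of $\tG$ with $\dim R\leq2^m$. For each $i\in\mathcal{I}$ one can choose a type and an integer $t_i\geq0$ so that $R_\Omega\neq0$ for all $\Omega\subseteq S_i$ with $|\Omega|=m_i-t_i$, and so that the numbers
\[
c_i=\begin{cases}2t_i&\text{for type (a)},\\ 2t_i+(m_i-t_i)/2&\text{for types (b) and (c)},\\ m_i&\text{for type (d)}\end{cases}
\]
satisfy
\begin{equation}\label{cost}
\sum_{i\in\mathcal{I}}c_i\leq\log\dim R+\varepsilon m+o(m).
\end{equation}
Moreover, $t_i=0$ for type (d), and $c_i\leq(1-\varepsilon/2)m_i$ for the other types.
\end{proposition}
\begin{proof}
Let $V$ be an irreducible $N$-constituent of $R$, and let $H\leq G$ be the stabilizer of its equivalence class. By Clifford's theory \cite{clifford}, its isotypic component has the form $V\otimes M$. The preimage of $H$ acts projectively on both factors, extending the action of $N$ on $V$ and acting on $M$ through $H$. Also
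\begin{equation}\label{cliffdim}
\dim R=[G:H]\cdot\dim V\cdot\dim M .
\end{equation}

Let $H_i$ be the projection of $H$ to $\Alt(S_i)$. Then $[G:H]\geq\prod_i[\Alt(S_i):H_i]$. Call $i$ \emph{saturated} if $[\Alt(S_i):H_i]\geq2^{m_i}/m_i^2$. If $i$ is not saturated, (F2) gives an $H_i$-invariant set $Y_i$ of size $n_i>m_i/2$ with $\Alt(Y_i)\leq H_i$. In that case
\[
[\Alt(S_i):H_i]\geq\binom{m_i}{n_i}\geq\frac{4^{m_i-n_i}}{m_i}.
\]
The group $H\cap\Alt(S_i)$ is normal in $H_i$, and its index in $\Alt(S_i)$ is at most $2^m<n_i!/2$. So it meets the simple group $\Alt(Y_i)$ nontrivially, and hence contains it.

Thus $H$ contains the product of the groups $\Alt(Y_i)$ over the unsaturated $i$. The restriction of $M$ to this product contains a tensor product of irreducible representations $M_i$ of their double covers. Let $\tau_i$ be the number that Lemma~\ref{alt} attaches to $M_i$. Let $\nu_i$ be the number that Lemma~\ref{inner} attaches to the action of $P_{Y_i}$ on $V$. By (\ref{cliffdim}),
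\[
\log\dim R\geq\sum_{i\in\mathcal{I}}b_i-o(m),\qquad
b_i=\begin{cases}m_i&\text{if $i$ is saturated},\\ 2(m_i-n_i)+\log\dim M_i+\nu_in_i/2&\text{otherwise}.\end{cases}
\]

If $b_i\geq(1-\varepsilon)m_i$, we choose type (d) and $t_i=0$. Then $c_i\leq b_i+\varepsilon m_i$.

Now let $b_i<(1-\varepsilon)m_i$. The first alternative of Lemma~\ref{alt} would give $b_i\geq m_i-o(m)$, so the second one holds. It provides a set $\Omega\subseteq Y_i$ and a subspace $M'$, which we regard as a subspace of $M$. With $t_i=m_i-|\Omega|$ we have
\begin{equation}\label{bi}
b_i\geq2t_i+(\tau_i+\nu_i)(m_i-t_i)/2-o(m).
\end{equation}
This excludes $\tau_i=\nu_i=1$. The space $V\otimes M'$ is invariant under $\tG_\Omega$, and three cases remain.

If $\tau_i=\nu_i=0$, then $P_\Omega$ acts on $V\otimes M'$ by scalars, hence trivially. We choose type (a).

If $\tau_i=0$ and $\nu_i=1$, then $V\otimes M'$ is irreducible on $N$. By Lemma~\ref{restrict} we may choose type (b).

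If $\tau_i=1$ and $\nu_i=0$, then each $g\in P_\Omega$ acts as a scalar multiple of $\one\otimes\hat g$, where $\hat g$ is a lift of its image to the double cover. Since $P_\Omega$ is generated by commutators, $g$ acts exactly as one of the two lifts. An element of 3-power order over a 3-cycle must act as the lift of order 3. We choose type (c).

In each case $V\otimes M'\subseteq R_\Omega$, and $\tG$ is transitive on the subsets of $S_i$ of size $|\Omega|$. By (\ref{bi}) we have $c_i\leq b_i+o(m)\leq(1-\varepsilon/2)m_i$. Summing over $i$ gives (\ref{cost}).
\end{proof}

\subsection{The lower bound}\label{seclower}
According to Proposition~\ref{structure}, in a small representation the permutations of most strategies act in a very restricted way. The reduced states of a maximally entangled vector are invariant, so they cannot single out the strategy that was played as one of the exceptions. The next proposition turns this into an inequality.

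\begin{proposition}\label{bessel}
Let $R_1$ and $R_2$ be unitary representations of $\tG$ of dimension $d\leq2^m$. Let $\Pi_s$, $s\in S$, be mutually orthogonal subspaces of $R_1\otimes R_2$ with $g\Pi_s=\Pi_{gs}$ for $g\in\tG$. If $\Pi_{(1,1)}$ contains a maximally entangled unit vector $w$, then
\[
\log d\geq(1-3\varepsilon)m/2-o(m).
\]
\end{proposition}
\begin{proof}
Decompose $R_1$ and $R_2$ into orthogonal irreducible summands, and apply Proposition~\ref{structure} to each summand. Fix $i\in\mathcal{I}$ and write $n=m_i$.

For a summand $R$, the orthogonal projections onto the spaces $R_\Omega$ define a nonzero equivariant map
\[
R\longrightarrow\bigoplus_{\Omega\subseteq S_i,\ |\Omega|=n-t_i(R)}R_\Omega
\]
into their external direct sum. By Schur's lemma it is a multiple of an isometry. In this way $R_1\otimes R_2$ embeds isometrically and equivariantly into an orthogonal sum of spaces $R_\Omega\otimes R'_{\Omega'}$, where $R$ is a summand of $R_1$ and $R'$ is a summand of $R_2$.

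The squared norms of the components of $w$ form a probability distribution on the labels $(R,R',\Omega,\Omega')$. We write $\EE[f;\mathcal{E}]$ for the expectation of $f$ times the indicator of an event $\mathcal{E}$. Functions of the labels are also regarded as diagonal operators, and $Q(\mathcal{E})$ is the projection belonging to $\mathcal{E}$. Put
\[
Z=\Omega\cap\Omega',\qquad z=\frac{|Z|}n,\qquad t=\frac{t_i(R)+t_i(R')}n,\qquad c=\frac{c_i(R)+c_i(R')}n,
\]
and let $y$ be the indicator of the event $1\in Z$. Clearly $1-z\leq t$. The reduced states of $w$ are $\tG$-invariant. So $\Omega$ is uniformly distributed given $R$, and $\Omega'$ is uniformly distributed given $R'$. The union bound gives
\begin{equation}\label{marginal}
1\leq\EE[y]+\EE[t].
\end{equation}

We divide the pairs $(R,R')$ into three classes according to their types.
\begin{itemize}
\item[$\mathcal{E}_1$:] One has type (a) and the other has type (a) or (b). Here $c\geq2t$.
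\item[$\mathcal{E}_2$:] One has type (a) and the other has type (c). For the latter, $c_i\leq n$ implies $t_i\leq n/3$. So $c\geq2t+\frac13$.
\item[$\mathcal{E}_3$:] One has type (d), or both have type (b) or (c). Here $c\geq t+1$.
\end{itemize}
On $\mathcal{E}_1\cup\mathcal{E}_2$ we also have $z\geq1-c/2\geq\varepsilon/2$. We claim that
\begin{equation}\label{claim}
\EE[y;\mathcal{E}_1]\leq\EE[t;\mathcal{E}_1]+o(1),\qquad \EE[y;\mathcal{E}_2]\leq\EE[t+\tfrac13;\mathcal{E}_2]+o(1).
\end{equation}

Fix $j\in\{1,2\}$ and put $\kappa=1/j$. On $\mathcal{E}_j$ define
\[
f=\frac1{z^3(\kappa^2z+1-z)},\qquad h=\frac{\kappa z}{1-z+n^{-1/2}},
\]
and set $f=0$, $h=1$ elsewhere. Both operators commute with $\tG$. The functions $f$ and $f/h$ are bounded in terms of $\varepsilon$, and $h\leq\sqrt n$.

Choose distinct $k_1,k_2,k_3,k\in S_i\setminus\{1\}$. Let $D=\{1,k_1,k_2,k_3\}$ and $I=D\cup\{k\}$. Let $T\in P_I$ be an element of 3-power order over the cycle $1\to k\to k_1\to1$. We define a unitary operator $X_k$ as follows.

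For $j=2$ let $X_k=-T$. On the range of $Q(\mathcal{E}_2,\,I\subseteq Z)$ all constituents of $P_I$ have type (c). So $X_k+X_k^\dag=\one$ there.

For $j=1$, note that inequivalent representations of type (b) have inequivalent restrictions to $N_I$, because $P_I/N_I$ has no nontrivial linear character. So the group algebra of $N_I$ contains a unitary element $a$ with $\sigma(a)=\sigma(T)^{-1}$ for all $\sigma$ of type (b). Let $X_k=Ta$. On the range of $Q(\mathcal{E}_1,\,I\subseteq Z)$ all constituents of $P_I$ have type (b). So $X_k=\one$ there.

The group $N$ fixes all labels and preserves every $\Pi_s$. Hence in both cases $X_k$ moves the labels and the spaces $\Pi_s$ in the same way as $T$. In particular $X_kw\in\Pi_s$ for an outcome with $s_i=k$. For fixed $k_1,k_2,k_3$ the $n-4$ vectors $X_kw$ are therefore orthonormal. The vector $v=fQ(D\subseteq Z)w$ is bounded and does not depend on $k$. By Bessel's inequality, the average of $|\langle v|X_kw\rangle|$ over $k$ is $o(1)$.

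The event $D\subseteq Z$ is the disjoint union of $I\subseteq Z$ and $I\setminus Z=\{k\}$. The operator $X_k$ commutes with $Q(I\subseteq Z)$, and it maps the range of $Q(I\setminus Z=\{1\})$ onto that of $Q(I\setminus Z=\{k\})$. Applying the Cauchy-Schwarz inequality with weight $h$ to the second event, we obtain
\begin{equation}\label{key}
\operatorname{Re}\langle v|X_kw\rangle\geq\kappa\,\EE[f;\,I\subseteq Z]-\tfrac12\EE\bigl[fh;\,I\setminus Z=\{k\}\bigr]-\tfrac12\EE\bigl[f/h;\,I\setminus Z=\{1\}\bigr].
\end{equation}
Now average over $k_1,k_2,k_3,k$. For a given $Z$, the three events occur with frequencies $yz^4$, $yz^3(1-z)$ and $(1-y)z^4$, each up to $O(1/n)$. On $\mathcal{E}_j$ we have $h(1-z)\leq\kappa z$ and $z/h=(1-z)/\kappa+o(1)$. So (\ref{key}) gives
\[
o(1)\geq\frac1{2\kappa}\EE\Bigl[fz^3\bigl(\kappa^2yz-(1-y)(1-z)\bigr)\Bigr]=\frac1{2\kappa}\EE\Bigl[y-\frac{1-z}{\kappa^2z+1-z};\,\mathcal{E}_j\Bigr].
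\]
Put $r=1-z\leq t$. The last fraction equals $r$ for $j=1$. For $j=2$ it equals $4r/(1+3r)$, which is at most $r+\frac13$ because $(1-3r)^2\geq0$. This proves (\ref{claim}).

Combining (\ref{marginal}), (\ref{claim}) and the bounds on $c$ in the three classes, we get
\[
1\leq\EE[2t;\mathcal{E}_1]+\EE[2t+\tfrac13;\mathcal{E}_2]+\EE[t+1;\mathcal{E}_3]+o(1)\leq\EE[c]+o(1).
\]
In other words, $\EE[c_i(R)+c_i(R')]\geq m_i-o(m)$. The distribution of $(R,R')$ does not depend on $i$. Summing over $i\in\mathcal{I}$ and using (\ref{cost}), we conclude that
\[
(1-\varepsilon)m\leq\sum_{i\in\mathcal{I}}m_i\leq2\log d+2\varepsilon m+o(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is Proposition~\ref{upper}. For the lower bound, fix $\varepsilon$ and take a scheme as in the second statement of the theorem. We may assume that $d\leq2^m$. Since $d^2\geq m_1m_2$, we have $d\geq5$ for large $m$.

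Let $F$ be the pair of functions (\ref{payoff}) for $\Gamma^*$. The points (\ref{parabola}) are the distinct vertices of a convex polygon. Hence $F(W)=(u_1(s),u_2(s))$ if and only if $p_s(W)=1$. The scheme is proper, so all vertices are attained, and the image of $F$ is not contained in a line.

Let $g\in\Sym(S_1)\times\Sym(S_2)$, and define the game $\Gamma'$ by $u_i'(gs)=u_i(s)$. By assumption there is a strong isomorphism from $\Gamma^*_Q$ to $\Gamma'_Q$. It does not exchange the players, because their highest payoffs differ. Proposition~\ref{rigid} gives a map $\beta$ such that
\[
p_s(W)=1\iff p_{gs}(\beta(W))=1 .
\]
Whichever form $\beta$ has, $\beta\circ\beta$ has the form $W\mapsto AWB^T$ with $A,B\in\SU(d)$. For the subspaces (\ref{Pi}) this means that $(A\otimes B)\Pi_s=\Pi_{g^2s}$ for all $s$.

Let $G$ be the group in (\ref{extension}). The pairs $(A,B)\in\SU(d)\times\SU(d)$ for which $A\otimes B$ permutes the spaces $\Pi_s$ according to an element of $G$ form a compact Lie group. It maps continuously to $G$, and the map is onto because $G$ is generated by squares. By (F1) some finite subgroup also maps onto $G$. Let $\tG$ be a minimal such subgroup, and let $N$ be the kernel. By minimality $N$ lies in every maximal subgroup of $\tG$. So it lies in the Frattini subgroup and is nilpotent.

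The two coordinates are unitary representations of $\tG$ of dimension $d$, and $\Pi_{(1,1)}$ contains the maximally entangled vector $|U_1V_1\rangle$. Proposition~\ref{bessel} gives $\log d\geq(1-3\varepsilon)m/2-o(m)$. Since $\varepsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Conclusions}
The EWL scheme for $2\times2$ games uses a maximally entangled state, admits all of $\SU(2)$ as strategies, contains the classical game, and does not depend on how the strategies are numbered. We have shown that these four features can be kept for every bimatrix game. The price is asymptotically half a qubit per player for each row and each column of the bimatrix, and no choice of the final measurement lowers it. In particular, for large games every proper maximally entangled scheme whose dimension is polynomial in the number of strategies depends on their order. The dependence already appears for the single game (\ref{parabola}).

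The cost arises from combining maximal entanglement with the isomorphism criterion. Without the criterion, Example~\ref{weyl} needs only logarithmically many qubits. The same is true without entanglement, since a product state measured in the computational basis reproduces the mixed extension of the classical game.

Our lower bound is asymptotic and does not give the least dimension for particular $m_1$ and $m_2$. It also does not cover partially entangled states or more than two players. For these, a counterpart of Proposition~\ref{rigid} would be the first thing to establish.

\end{document}
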